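\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,paralist,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
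\numberwithin{equation}{section}

\begin{document}

\title[An entropy batch greedy algorithm]{An entropy batch greedy algorithm in reduced basis methods: Parallel speed-up and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65N15, 65Y05, 65Y20, 41A46}

\begin{abstract}
Batch greedy algorithms compute $b$ snapshots in parallel in each iteration of the offline phase. They are known to retain the convergence rates of the weak greedy algorithm, but these rates do not show that any iterations are saved. In the worst case, choosing the batch from the values of an error estimator saves none.

We choose the batch from the angles between the residuals, by maximizing a matrix entropy. For symmetric coercive problems with condition number at most $\kappa$, we prove that this deterministic method generates a weak greedy sequence and reaches the tolerance $\eps$ within $C_\kappa(n/b+\ln(2b)\ln(2/\eps))$ iterations, where $n$ is the final dimension. The constant $C_\kappa$ is large, but it depends neither on the training set nor on the number of parameters or affine terms.

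We then prove worst-case lower bounds for all algorithms, deterministic or randomized, that build the reduced space from snapshots and apply the operator only to their span. For fixed $\kappa>1$ and moderate $b$ (at most polynomial in $n$, say), our iteration count has the optimal order on the classes of problems whose Kolmogorov widths decay like $n^{-\alpha}$, or like $\exp(-cn^\alpha)$ with $\alpha<1$. For the decay $\exp(-cn^\alpha)$ with $\alpha\ge1$, no batch size gains more than a constant factor in the worst case.
\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

In the reduced basis method \cite{QMN}, the solutions of a parameterized partial differential equation are approximated in a space spanned by a few of them, the \emph{snapshots}. The weak greedy algorithm finds spaces that inherit algebraic and (sub)exponential rates from the Kolmogorov widths \cite{BCDDPW,DPW}. However, each snapshot has to be known before the next parameter can be selected. A space of dimension $n$ thus requires $n$ consecutive detailed solves.

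Reich, Urban and Vorloeper \cite{RUV} proposed to select $b$ parameters at once, to compute their snapshots in parallel, and to filter the results by a bulk criterion or a proper orthogonal decomposition. They proved that the rates in terms of $n$ are preserved, and they observed substantial savings in experiments. On the number of \emph{iterations}, which is what the batch is meant to reduce, their analysis gives only the serial bound $n$. They also leave the choice of $b$ open \cite[Rem.~4.1]{RUV}. The difficulty is that one has to predict whether snapshots will be nearly dependent before computing them. The values of an error estimator do not contain this information (Example~\ref{ex:norms}).

In this paper, we show that the residuals behind the estimator do contain it. Their mutual inner products are available from the data that are assembled for the estimator anyway. We select the batch so that the directions of its residuals have nearly maximal entropy. For symmetric coercive problems with condition number at most $\kappa$, the accepted snapshots form a weak greedy sequence, and the tolerance $\eps$ is reached on the whole parameter set after at most
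\begin{equation}\label{eq:intro}
 C\Big(\kappa^2\,\frac nb+\kappa^3\ln(2b)\,\ln\frac{2\kappa}{\eps}\Big)
\end{equation}
iterations, with an absolute constant $C$ (Theorem~\ref{th:upper}). The cosine of the angle between a residual and the corresponding error can be of order $\kappa^{-1/2}$, so a well-spread batch of residuals may still yield very few new basis functions. The main point of the proof is that each such failure lowers, by a fixed amount, the entropy that the remaining parameters can attain.

The product of the two logarithms in \eqref{eq:intro} cannot be avoided. Consider all algorithms that build the reduced space from snapshots and apply the operator only to their span. Fix $\kappa>1$ and a bound on the widths of the form $(n+1)^{-\alpha}$, or $\exp(-c_0n^\alpha)$ with $\alpha<1$. Let $n_\eps$ be the dimension at which this bound reaches $\eps$. Then, for small $\eps$, some $\beta>0$ and all $b\le\exp(n_\eps^\beta)$, the optimal worst-case number of iterations is of the order
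\[
 \frac{n_\eps}{b}+\ln n_\eps\,\ln\frac1\eps
\]
(Theorem~\ref{th:sharp}). This determines the batch size up to which a linear speed-up can be guaranteed. We also show that, for large $\kappa$ and small $\eps$, such algorithms need an order of $\kappa^2\ln(1/\eps)$ iterations in the worst case, however large the batch is.

Several snapshots per greedy iteration have also been used in \cite{HWD,MS}. The closest bounds on the number of iterations that we know of concern randomized column selection for matrices \cite{DRVW,ETW}. They control an expected mean-square error over a finite set. Passing from there to the uniform error introduces the size of the training set, which can be exponential in a power of $1/\eps$ \cite{CDDN}. Diversity of gradients and matrix entropy serve as selection criteria in machine learning \cite{Ash,FD,Lee}. Our selection step is the Frank--Wolfe method \cite{FW,Jaggi}, and our use of a constrained entropy as a measure of progress resembles the analysis of totally corrective boosting \cite{WLR}. The lower bounds follow the principle of hiding one random direction per round from parallel convex optimization \cite{Nem}, with constructions adapted to snapshots and residuals.

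Section~\ref{Sec:Greedy} describes the setting and the algorithm. We bound its number of iterations in Section~\ref{Sec:Analysis} and prove the lower bounds in Section~\ref{Sec:Lower}. Appendix~\ref{Sec:App} carries the upper bound over to inf-sup stable and to uniformly convex problems.

\section{Greedy algorithms}\label{Sec:Greedy}

Let $X$ be a real Hilbert space. We write $P_V$ for the orthogonal projector onto a closed subspace $V$, and $x\otimes y$ for the operator $v\mapsto\inner{y,v}x$. The parameter set $\cP$ is a compact metric space, for instance a finite training set or the whole parameter domain. A \emph{problem} consists of self-adjoint operators $A(\mu)$ on $X$ and vectors $g(\mu)\in X$, both norm continuous in $\mu\in\cP$, such that
\begin{equation}\label{eq:problem}
 \norm v^2\le\inner{A(\mu)v,v}\le\kappa\norm v^2\quad(v\in X),\qquad \norm{g(\mu)}\le1 ,
\end{equation}
with a known constant $\kappa\ge1$. Uniformly coercive and bounded symmetric variational problems take this form after scaling and Riesz representation. The snapshots $u(\mu):=A(\mu)^{-1}g(\mu)$ form a compact subset $\cF$ of the unit ball. For the thermal block in \cite[\S4.2]{RUV}, we have $\kappa=10$ for any number of blocks.

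\subsection{Galerkin approximation and residuals}
For a closed subspace $V$, let $u_V(\mu)\in V$ be the Galerkin solution. Its residual and its squared energy error are
\[
 r_V(\mu):=g(\mu)-A(\mu)u_V(\mu),\qquad E_V(\mu):=\inner{r_V(\mu),u(\mu)-u_V(\mu)} .
\]
Both are continuous in $\mu$. We omit $\mu$ when it is fixed.

\begin{lemma}\label{la:galerkin}
For closed subspaces $V\subset V'\subset X$, we have
\begin{compactenum}[(i)]
\item $\norm{u-u_V}^2\le E_V\le\kappa\dist(u,V)^2$;
\item $E_V-E_{V'}\le\norm{P_{V'}r_V}^2\le\kappa\,(E_V-E_{V'})$.
\end{compactenum}
In particular, $P_Vr_V=0$ and $E_V\le\norm{r_V}^2\le\kappa E_V$.
\end{lemma}
\begin{proof}
Statement (i) follows from \eqref{eq:problem}, since $u_V$ is the best approximation in the energy norm. The operator $A':=P_{V'}A|_{V'}$ has its spectrum in $[1,\kappa]$, and $w:=u_{V'}-u_V$ solves $A'w=P_{V'}r_V$. Galerkin orthogonality gives
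\[
 E_V-E_{V'}=\inner{A'w,w}=\inner{(A')^{-1}P_{V'}r_V,P_{V'}r_V},
\]
which proves (ii). The last claims are the cases $V'=V$ and $V'=X$.
\end{proof}

\subsection{The weak greedy algorithm and the Kolmogorov width}\label{Sec:weak}
Given $f_0,f_1,\ldots\in\cF$, set $V_n:=\spann\{f_0,\dots,f_{n-1}\}$ and
\[
 \sigma_n:=\max_{f\in\cF}\dist(f,V_n),\qquad d_n:=\inf_{\dim V\le n}\,\max_{f\in\cF}\dist(f,V).
\]
The sequence is \emph{weak greedy} with constant $\gamma\in(0,1]$ if $\dist(f_n,V_n)\ge\gamma\sigma_n$ for all $n$. Every finite weak greedy sequence can be continued indefinitely. By \cite[Cor.~3.3]{DPW}, see also \cite[Cor.~3.6]{RUV}, weak greedy sequences satisfy
\begin{equation}\label{eq:rates}
\begin{aligned}
 d_n&\le C_0n^{-\alpha}\ \ (n\in\N)&&\Longrightarrow&\sigma_n&\le C_1n^{-\alpha}\ \ (n\in\N),\\
 d_n&\le C_0e^{-c_0n^\alpha}\ \ (n\in\N)&&\Longrightarrow&\sigma_n&\le C_1e^{-c_1n^\alpha}\ \ (n\in\N),
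\end{aligned}
\end{equation}
where $C_1,c_1>0$ depend only on $C_0,c_0,\alpha>0$ and $\gamma$.

\subsection{Batches chosen by the error estimator}
The batch rules in \cite{RUV} use the values $\norm{r_V(\mu)}$ and possibly random numbers. The following example, a randomized relative of \cite[Ex.~3.8]{RUV}, shows that no rule of this kind has a speed-up on all training sets.

\begin{example}\label{ex:norms}
Fix $b,n\in\N$. Let $\cP=\cP_0\supset\dots\supset\cP_{n-1}\supset\cP_n=\emptyset$ with $|\cP_j|=(2bn)^{n-1-j}$ for $j<n$, where each set is a uniformly random subset of the preceding one. Let $X=\R^n$, $A(\mu)=I$, and $g(\mu)=e_j$ for $\mu\in\cP_{j-1}\setminus\cP_j$. Consider a rule that sees only the computed snapshots and, for subspaces $V$ of their span, the functions $u_V$ and $\norm{r_V}$.

Suppose that the snapshots of the first $t$ iterations lie in $\spann\{e_1,\dots,e_t\}$. Then $u_V=0$ and $\norm{r_V}=1$ on $\cP_t$, so all that the rule has seen is determined by $\cP_1,\dots,\cP_t$. Hence the next batch meets $\cP_{t+1}$ with probability at most $1/(2n)$. With probability at least $1/2$, the error is therefore still $1$ after $n-1$ iterations. The serial algorithm is exact after $n$ iterations.\hfill$\diamond$
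\end{example}

\subsection{A weak batch greedy algorithm with entropy selection}
Algorithm~\ref{alg:entropy} proceeds in \emph{stages} (the outer loop), each consisting of \emph{iterations} (the inner loop). At the start of a stage, the parameters with a large residual are declared \emph{active}, and their normalized residuals $x_\mu$ are frozen. A parameter stays active until the reduced space contains a fixed fraction of $x_\mu$. Within a batch, the operator $\Gamma_k$ records the directions selected so far, and a direction is penalized by the logarithm of the weight it already carries. We use the constants
\begin{equation}\label{eq:constants}
 \gamma:=(2\kappa)^{-3/2},\qquad \tau:=\frac1{4\kappa},\qquad m:=\frac{\tau b}{128}.
\end{equation}

\begin{algorithm}[ht]
\caption{Weak Batch Greedy Algorithm with entropy selection}\label{alg:entropy}
\begin{algorithmic}[1]
\Require Batch size $b\in\N$, tolerance $\eps\in(0,1)$, constants \eqref{eq:constants}, $V:=\{0\}$.
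\While{$\rho:=\max_{\mu\in\cP}\norm{r_V(\mu)}>\eps$}\Comment{stage}
 \State $U:=V$, \ $\cA:=\{\mu\in\cP:\norm{r_U(\mu)}^2\ge\rho^2/(2\kappa)\}$\label{line:active}
 \State $x_\mu:=r_U(\mu)/\norm{r_U(\mu)}$ for $\mu\in\cA$
 \While{$\cA\ne\emptyset$}\Comment{iteration}
  \State $\Gamma_0:=0$
  \For{$k=0,\dots,b-1$}\Comment{select the batch}
   \State Choose $\mu_k\in\argmin_{\mu\in\cA}\inner{x_\mu,\ln(I+m\Gamma_k)\,x_\mu}$.\label{line:select}
   \State $\Gamma_{k+1}:=\frac{k}{k+2}\,\Gamma_k+\frac2{k+2}\,x_{\mu_k}\otimes x_{\mu_k}$
  \EndFor
  \State Solve for $u(\mu_0),\dots,u(\mu_{b-1})$ in parallel.
  \For{$k=0,\dots,b-1$}\Comment{bulk criterion}
   \State \textbf{if} $\dist(u(\mu_k),V)\ge\gamma\rho$ \textbf{then} $V:=V+\spann\{u(\mu_k)\}$\label{line:bulk}
  \EndFor
  \State $\cA:=\{\mu\in\cA:\norm{P_Vx_\mu}^2\le\tau\}$\label{line:remove}
 \EndWhile
\EndWhile
\end{algorithmic}
\end{algorithm}

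\begin{remark}\label{rem:cost}
\begin{compactenum}[(a)]
\item The set $\cA$ is always compact, so the minimum in line~\ref{line:select} exists. Ties are broken arbitrarily, and a parameter may be selected more than once. For $k=0$, every active parameter is a minimizer.
\item Suppose that $A(\mu)$ and $g(\mu)$ are affine combinations of fixed $A_q$ and $g_q$. Then each $x_\mu$ is a known combination of the vectors $g_q$ and $A_qv_i$, where $(v_i)$ is a basis of $U$. The Gram matrix of these vectors is the one assembled for the standard residual estimator. Line~\ref{line:select} needs only the numbers $\inner{x_\mu,x_{\mu_i}}$, $i<k$, and an eigendecomposition of size $k$. Line~\ref{line:remove} needs only the reduced matrices and right-hand sides. Hence these lines involve no computation in $X$.
\item The criterion in line~\ref{line:bulk} is a variant of the one in \cite{RUV}. It is checked during orthogonalization, so the estimator has to be updated only once per stage.\hfill$\diamond$
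\end{compactenum}
\end{remark}

The next lemma does not depend on how the batch is selected from $\cA$.

\begin{lemma}\label{la:props}
Algorithm~\ref{alg:entropy} has the following properties.
\begin{compactenum}[(i)]
\item The accepted snapshots form a weak greedy sequence with constant $\gamma$.
\item Let one iteration change $(V,\cA)$ into $(V',\cA')$, and let $P:=P_{V'}-P_V$. Then
\[
 \norm{Px_{\mu_k}}^2\ge2\tau\quad(0\le k<b),\qquad\norm{Px_\mu}^2\le\tau\quad(\mu\in\cA').
\]
\item Every iteration accepts at least one snapshot, and the algorithm terminates.
\item There are at most $\lceil4\kappa^2\ln(\kappa/\eps^2)\rceil$ stages.
\end{compactenum}
\end{lemma}
\begin{proof}
\textbf{(i)} During a stage, we have $V\supset U$. Lemma~\ref{la:galerkin} thus gives $\max_{f\in\cF}\dist(f,V)\le\rho$, and the claim follows from line~\ref{line:bulk}.

\textbf{(ii)} Let $\mu=\mu_k$. Whether or not its snapshot is accepted, $\dist(u,V')<\gamma\rho$. By Lemma~\ref{la:galerkin} and line~\ref{line:active},
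\[
 E_{V'}\le\kappa\gamma^2\rho^2=\frac{\rho^2}{8\kappa^2}\le\tau\norm{r_U}^2,\qquad E_U\ge\frac{\norm{r_U}^2}{\kappa}=4\tau\norm{r_U}^2 .
\]
Lemma~\ref{la:galerkin}(ii) yields $\norm{P_{V'}x_\mu}^2\ge3\tau$. Moreover, $\norm{P_Vx_\mu}^2\le\tau$, by $P_Ux_\mu=0$ in the first iteration of a stage and by line~\ref{line:remove} afterwards. Subtraction gives the first inequality. The second follows from line~\ref{line:remove}.

\textbf{(iii)} By (ii), $P\ne0$. The accepted snapshots have mutual distances at least $\gamma\eps$, so there are finitely many of them by compactness. Every stage has at least one iteration, since a maximizer of $\norm{r_U}$ is active.

\textbf{(iv)} Let $V$ be the space at the end of a stage, and set $\bar E_U:=\max_\mu E_U(\mu)$. A parameter that was initially active has been removed in line~\ref{line:remove}, whence
\[
 E_U-E_V\ge\frac1\kappa\norm{P_Vr_U}^2\ge\frac\tau\kappa\norm{r_U}^2\ge\frac{E_U}{4\kappa^2}.
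\]
Any other parameter satisfies $E_V\le\norm{r_U}^2<\rho^2/(2\kappa)\le\bar E_U/2$. Thus $\bar E_V\le(1-\frac1{4\kappa^2})\bar E_U$. Since $\bar E_{\{0\}}\le1$, stage number $j=0,1,\ldots$ is executed only if $\eps^2<\rho^2\le\kappa e^{-j/(4\kappa^2)}$.
\end{proof}

\section{Analysis of the number of iterations}\label{Sec:Analysis}

It remains to count the iterations within a stage. We show that each of them either accepts a fixed fraction of the batch or increases a potential that is bounded by $\ln(1+b)$.

\subsection{The entropy functional}
By a \emph{density operator} we mean a self-adjoint positive semidefinite operator of finite rank and trace one. For such an operator $\Gamma$, set
\[
 \Phi(\Gamma):=\tr\varphi(\Gamma),\qquad\varphi(t):=\int_0^t\ln(1+ms)\,ds .
\]
As $m\to\infty$, the quantity $\ln m-1-\Phi(\Gamma)$ tends to the von Neumann entropy $-\tr(\Gamma\ln\Gamma)$. Minimizing $\Phi$ therefore means maximizing a regularized entropy. Since $0\le\varphi(t)\le t\ln(1+m)$ on $[0,1]$, we have
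\begin{equation}\label{eq:range}
 0\le\Phi(\Gamma)\le\ln(1+m).
\end{equation}

\begin{lemma}\label{la:curv}
Let $\Gamma,\Gamma'$ be density operators, $\Delta:=\Gamma'-\Gamma$, $\Gamma(t):=\Gamma+t\Delta$ and $\psi(t):=\Phi(\Gamma(t))$. Then $\psi'(0)=\tr(\ln(I+m\Gamma)\Delta)$. For $t\in[0,1]$ and every orthogonal projector $P$ of finite rank $s\ge1$,
\begin{equation}\label{eq:curv}
 \frac{(\tr P\Delta)^2}{\tr(P\Gamma(t))+s/m}\le\psi''(t)\le2m .
\end{equation}
\end{lemma}
\begin{proof}
We work in a finite-dimensional space that contains the ranges of $\Gamma$, $\Gamma'$ and $P$. There, $\psi'(t)=\tr(\varphi'(\Gamma(t))\Delta)$. Choose an orthonormal eigenbasis of $\Gamma(t)+I/m$, with eigenvalues $\lambda_i\ge1/m$. The Daleckii--Krein formula for the derivative of a matrix function \cite[Thm.~V.3.3]{Bhatia} gives
\[
 \psi''(t)=\sum_{i,j}\frac{\Delta_{ij}^2}{\Lambda_{ij}},\qquad\Lambda_{ij}:=\frac{\lambda_i-\lambda_j}{\ln\lambda_i-\ln\lambda_j},
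\]
with $\Lambda_{ij}:=\lambda_i$ if $\lambda_i=\lambda_j$. The logarithmic mean satisfies $1/m\le\Lambda_{ij}\le(\lambda_i+\lambda_j)/2$. The first inequality yields $\psi''(t)\le m\tr\Delta^2\le m(\tr\Gamma^2+\tr\Gamma'^2)\le2m$. The second one, the Cauchy--Schwarz inequality and $\sum_jP_{ij}^2=P_{ii}$ yield
\[
 (\tr P\Delta)^2\le\psi''(t)\sum_{i,j}P_{ij}^2\Lambda_{ij}\le\psi''(t)\sum_iP_{ii}\lambda_i=\psi''(t)\Big(\tr(P\Gamma(t))+\frac sm\Big).\qedhere
\]
\end{proof}

\subsection{Progress in one iteration}
Fix a stage. For a nonempty active set $\cA$, let $\cD(\cA)$ be the set of finite convex combinations of the operators $x_\mu\otimes x_\mu$, $\mu\in\cA$. Our potential is
\[
 \Phi^*(\cA):=\inf_{\Gamma\in\cD(\cA)}\Phi(\Gamma).
\]
It does not decrease when $\cA$ shrinks. We first apply the standard Frank--Wolfe argument \cite{FW,Jaggi}.

\begin{lemma}\label{la:FW}
In every iteration, $\Gamma_b\in\cD(\{\mu_0,\dots,\mu_{b-1}\})$ and $\Phi(\Gamma_b)\le\Phi^*(\cA)+\tau/32$.
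\end{lemma}
\begin{proof}
The first claim holds since $\Gamma_1=x_{\mu_0}\otimes x_{\mu_0}$. For $1\le k<b$ and $\Gamma\in\cD(\cA)$, line~\ref{line:select} and the convexity of $\Phi$ imply
\[
 \tr\big(\ln(I+m\Gamma_k)(x_{\mu_k}\otimes x_{\mu_k}-\Gamma_k)\big)\le\tr\big(\ln(I+m\Gamma_k)(\Gamma-\Gamma_k)\big)\le\Phi(\Gamma)-\Phi(\Gamma_k).
\]
Set $a_k:=\Phi(\Gamma_k)-\Phi^*(\cA)$. Taylor's formula with step $2/(k+2)$ and the upper bound in \eqref{eq:curv} give
\[
 a_{k+1}\le\frac{k}{k+2}\,a_k+\frac{4m}{(k+2)^2}.
\]
By \eqref{eq:range}, $a_1\le m$. Since $(k+1)(k+3)\le(k+2)^2$, induction shows $a_k\le4m/(k+2)$. In particular, $a_b\le4m/b=\tau/32$.
\end{proof}

The following lemma is the central step.

\begin{lemma}\label{la:dichotomy}
Suppose that an iteration accepts $s\le b/(1024\kappa^2)$ snapshots and changes $\cA$ into $\cA'\ne\emptyset$. Then
\[
 \Phi^*(\cA')\ge\Phi^*(\cA)+\frac1{128\kappa}.
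\]
\end{lemma}
\begin{proof}
The projector $P$ in Lemma~\ref{la:props}(ii) has rank $s\ge1$, and our assumption reads $s/m\le2\tau$. Take any $\Gamma'\in\cD(\cA')$ and apply Lemma~\ref{la:curv} with $\Gamma:=\Gamma_b$. By Lemma~\ref{la:props}(ii),
\[
 a:=\tr(P\Gamma)\ge2\tau,\qquad\tr(P\Gamma')\le\tau\le a/2 .
\]
Hence $|\tr P\Delta|\ge a/2$ and $\tr(P\Gamma(t))+s/m\le2a$, so that $\psi''\ge a/8\ge\tau/4$ on $[0,1]$. It follows that
\[
 \Phi(\Gamma)+\Phi(\Gamma')-2\,\Phi\Big(\frac{\Gamma+\Gamma'}2\Big)\ge\frac14\min_{[0,1]}\psi''\ge\frac\tau{16}.
\]
Because $\cA'\subset\cA$ and the vectors $x_\mu$ are frozen, the midpoint belongs to $\cD(\cA)$. Together with Lemma~\ref{la:FW}, this gives
\[
 \Phi(\Gamma')\ge2\Phi^*(\cA)-\Phi(\Gamma_b)+\frac\tau{16}\ge\Phi^*(\cA)+\frac\tau{32}.
\]
Taking the infimum over $\Gamma'$ proves the claim.
\end{proof}

\subsection{The speed-up}

\begin{theorem}\label{th:upper}
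Consider a problem satisfying \eqref{eq:problem}, and let $b\in\N$ and $\eps\in(0,1)$. Algorithm~\ref{alg:entropy} returns a space $V$ with $\max_{\mu\in\cP}\norm{u(\mu)-u_V(\mu)}\le\eps$, spanned by a weak greedy sequence with constant $\gamma=(2\kappa)^{-3/2}$. With $n:=\dim V$, the total number $\ell$ of iterations satisfies $\ell\le n$ and
\begin{equation}\label{eq:upper}
 \ell\le1024\,\kappa^2\,\frac nb+\Big\lceil4\kappa^2\ln\frac{\kappa}{\eps^2}\Big\rceil\big(1+128\,\kappa\ln(1+b)\big).
\end{equation}
\end{theorem}
\begin{proof}
All claims except \eqref{eq:upper} follow from Lemmas~\ref{la:galerkin} and~\ref{la:props}. At most $1024\kappa^2n/b$ iterations accept more than $b/(1024\kappa^2)$ snapshots. By Lemma~\ref{la:dichotomy}, any other iteration is the last one of its stage or increases $\Phi^*(\cA)$ by at least $1/(128\kappa)$. During a stage, $\Phi^*(\cA)$ is nondecreasing, and it lies in $[0,\ln(1+b)]$ by \eqref{eq:range}. Each stage thus contains at most $1+128\kappa\ln(1+b)$ such iterations, and Lemma~\ref{la:props}(iv) bounds the number of stages.
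\end{proof}

To express this in terms of the widths, we consider the two scales
\begin{equation}\label{eq:scales}
 \delta_n=(n+1)^{-\alpha}\qquad\text{and}\qquad\delta_n=e^{-c_0n^\alpha}\qquad(\alpha,c_0>0),
\end{equation}
and we set $n_\eps:=\min\{n\in\N_0:\delta_n\le\eps\}$. From now on, the constants in $\lesssim$ and $\asymp$ depend only on $\kappa$, $\alpha$ and $c_0$.

\begin{corollary}\label{cor:rates}
Assume \eqref{eq:problem} and $d_n\le\delta_n$ for all $n\in\N_0$, with $\delta_n$ as in \eqref{eq:scales}. For $\eps\le1/2$, Algorithm~\ref{alg:entropy} satisfies
\[
 \dim V\lesssim n_\eps,\qquad\ell\lesssim\min\Big\{n_\eps,\ \frac{n_\eps}b+\ln(2b)\ln\frac1\eps\Big\}.
\]
\end{corollary}
\begin{proof}
Let $n=\dim V\ge2$. The last accepted snapshot shows that $\sigma_{n-1}>\gamma\eps$, so $n\lesssim n_\eps$ by \eqref{eq:rates}. Now apply Theorem~\ref{th:upper}.
\end{proof}

For algebraic decay and $b\asymp n_\eps/\ln^2n_\eps$, a space of rate-optimal dimension is thus obtained from $O(n_\eps)$ snapshots in $O(\ln^2n_\eps)$ iterations.

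\section{Lower bounds}\label{Sec:Lower}

\subsection{Snapshot algorithms}
A \emph{snapshot algorithm} with batch size $b$ is given $X$, $\cP$, $\kappa$ and the map $g$. In each iteration, it chooses at most $b$ parameters and receives their snapshots. Let $Y_t$ be the span of all snapshots of the first $t$ iterations. After iteration $t$, the algorithm also receives $A(\mu)v$ for \emph{all} $\mu\in\cP$ and \emph{all} $v\in Y_t$. Its choices may depend in any measurable way on this information and on an independent random seed. Its \emph{error} after $t$ iterations is $\max_{f\in\cF}\dist(f,Y_t)$.

Such an algorithm knows the Galerkin solutions and the residual vectors for all subspaces of $Y_t$. The model therefore contains Algorithm~\ref{alg:entropy}, as well as all variants in \cite{RUV} with the residual estimator. Both of our lower bounds rest on the following observation.

\begin{lemma}\label{la:hide}
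Let a finite-dimensional $X$, a finite $\cP$ and $g$ be fixed, and let $A$ be random. Suppose that there are $\sigma$-algebras $\cG_0\subset\dots\subset\cG_T$, random subspaces $\{0\}=Z_0\subset\dots\subset Z_T$ and $\zeta>0$ such that, for all $\mu\in\cP$ and $1\le t\le T$,
\begin{compactenum}[\bfseries({H}1)]
\item $Z_t$ and $A(\mu)|_{Z_t}$ are $\cG_t$-measurable;
\item $\mathbb P(u(\mu)\notin Z_t\mid\cG_{t-1})\le\zeta$.
\end{compactenum}
Then, for every snapshot algorithm with batch size $b$, there is a realization of the problem for which $Y_T\subset Z_T$ with probability at least $1-bT\zeta$.
\end{lemma}
\begin{proof}
We have $u(\mu)\in Z_t$ if and only if $A(\mu)v=g(\mu)$ has a solution $v\in Z_t$. By (H1), this event belongs to $\cG_t$, and on it $u(\mu)$ is $\cG_t$-measurable. Fix the seed, and let $\Omega_t$ be the event that $Y_i\subset Z_i$ for all $i\le t$. By induction, $\Omega_t\in\cG_t$, and on $\Omega_t$ all information received in the first $t$ iterations is $\cG_t$-measurable. So is the next batch, and (H2) yields $\mathbb P(\Omega_t\setminus\Omega_{t+1})\le b\zeta$. Hence $\mathbb P(\Omega_T)\ge1-bT\zeta$ for every seed, and the claim follows from Fubini's theorem.
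\end{proof}

\subsection{The product of the logarithms}\label{Sec:product}
We construct a problem with $K$ levels of accuracy. On each level, the residuals fill a sphere, and one iteration reduces the unexplored dimension of this sphere only by a fixed factor. The operators are designed so that a level cannot be explored before the preceding one is finished.

Given $\kappa>1$, choose $\theta\in(0,1/16]$ with $\big(\frac{1+4\theta}{1-4\theta}\big)^2\le\kappa$, and set $p:=\lceil10/\theta^2\rceil$. Let $K,J,D\in\N$ and $\eta\in(0,1]$. Let $X=X_1\oplus\dots\oplus X_K$ be an orthogonal sum with $\dim X_k=Dp^J$. Take a finite $\frac12$-net $\Xi_k$ in the unit sphere of $X_k$, and set $\cP:=\Xi_1\times\dots\times\Xi_K$. For $\mu=(\xi_1,\dots,\xi_K)$, define
\[
 z_k:=\sum_{i=k}^K\theta^{i-k}\xi_i,\qquad z_{K+1}:=0,\qquad g(\mu):=\frac\eta2\,z_1 ,
\]
so that $\norm{g(\mu)}\le\eta$. Independently for each $k$, draw subspaces
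\[
 X_k=R_{k,0}\supset R_{k,1}\supset\dots\supset R_{k,J},\qquad\dim R_{k,j}=Dp^{J-j},
\]
each uniformly distributed within the preceding one. Set $\xi_k^j:=P_{R_{k,j}}\xi_k$ and $w_k^j:=\xi_k^{j-1}-\xi_k^j$, and define the stopping index
\[
 j_k:=\min\big\{j\in\{1,\dots,J\}:\norm{\xi_k^j}\le\theta\norm{w_k^j}\big\},\qquad\min\emptyset:=\infty .
\]
If $j=j_k$ is finite, then $w_k^j\ne0$. Indeed, otherwise $\xi_k^{j-1}=0$, so that $j\ge2$ and the condition would already hold at $j-1$. We may thus define
\begin{align*}
 h_k&:=\xi_k-\xi_k^j,& N_k&:=\frac{\xi_k^j\otimes w_k^j}{\norm{w_k^j}^2},& y_k&:=h_k+\frac{\norm{\xi_k^j}^2}{\norm{w_k^j}^2}\,w_k^j&&\text{if }j=j_k<\infty,\\
 h_k&:=\xi_k,& N_k&:=0,& y_k&:=\xi_k-\xi_k^J&&\text{if }j_k=\infty .
\end{align*}
Since $\xi_k=w_k^1+\dots+w_k^j+\xi_k^j$ is an orthogonal decomposition, we have $\norm{N_k}\le\theta$, $\norm{y_k}\le2$ and
\begin{equation}\label{eq:hy}
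 h_k+N_kh_k=\xi_k,\qquad1-\inner{y_k,h_k}=\begin{cases}0,&j_k<\infty,\\ \norm{\xi_k^J}^2,&j_k=\infty.\end{cases}
\end{equation}
Finally, we set
\[
 L=L(\mu):=I+\sum_{k=1}^K\big(N_k+\theta\,z_{k+1}\otimes y_k\big),\qquad A(\mu):=(1-4\theta)^{-2}LL^* .
\]
Order the spaces $R_{k,j}$, $j\ge1$, lexicographically, and let $\cG_t$ be generated by the first $t$ of them. For $t=(k-1)J+i$ with $1\le i\le J$, let
\[
 Z_t:=X_1\oplus\dots\oplus X_{k-1}\oplus(X_k\ominus R_{k,i}),\qquad Z_0:=\{0\}.
\]

\begin{lemma}\label{la:construction}
For all $\mu\in\cP$ and all $t=(k-1)J+i$ as above,
\begin{compactenum}[\bfseries({P}1)]
\item $A(\mu)$ satisfies \eqref{eq:problem};
\item $L^*Z_t=Z_t$, and $A(\mu)|_{Z_t}$ is $\cG_t$-measurable;
\item if $j_k\le i$, then $u(\mu)\in Z_t$.
\end{compactenum}
Moreover, $\max_{f\in\cF}\dist(f,Z_{KJ})>\eta\,(\theta/2)^K$ for every realization.
\end{lemma}
\begin{proof}
\textbf{(P1)} The operator $\sum_kN_k$ is block diagonal, so its norm is at most $\theta$. Further,
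\[
 \theta\sum_kz_{k+1}\otimes y_k=\sum_{d\ge1}\theta^d\sum_{k\le K-d}\xi_{k+d}\otimes y_k .
\]
Each inner sum has norm at most $2$, since the $\xi_k$ are orthonormal and the $y_k$ are orthogonal. Hence $\norm{L-I}\le\theta+2\theta/(1-\theta)\le4\theta$, and (P1) follows from the choice of $\theta$.

\textbf{(P2)} We first check that $L$ maps $Z_t^\perp=R_{k,i}\oplus X_{k+1}\oplus\dots\oplus X_K$ into itself. Only the term $N_k$ needs attention. If $j_k\le i$, then $N_k$ vanishes on $R_{k,i}$. Otherwise, its range lies in $R_{k,i}$. Thus $L^*Z_t\subset Z_t$, with equality because $L$ is invertible.

Next, we show that $L|_{Z_t}$ is $\cG_t$-measurable. On $X_{k'}$ with $k'<k$, the operator $L$ depends only on $R_{k',1},\dots,R_{k',J}$. The event $\{j_k\le i\}$ belongs to $\cG_t$, and on it $N_k$ and $y_k$ are $\cG_t$-measurable. On its complement, $y_k-\xi_k\in R_{k,i}$, and $N_k$ vanishes on $X_k\ominus R_{k,i}$. In that case,
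\[
 Lv=v+\theta\inner{\xi_k,v}\,z_{k+1}\qquad(v\in X_k\ominus R_{k,i}),
\]
which does not involve the later subspaces. Finally, for $v\in Z_t$, the vector $L^*v\in Z_t$ is determined by $\inner{L^*v,v'}=\inner{v,Lv'}$, $v'\in Z_t$. So $L|_{Z_t}$ determines $LL^*|_{Z_t}$.

\textbf{(P3)} Let $c_1:=\eta/2$ and $c_{k+1}:=\theta(1-\inner{y_k,h_k})c_k$. By \eqref{eq:hy} and $z_k=\xi_k+\theta z_{k+1}$,
\[
 c_kLh_k=c_k\big(\xi_k+\theta\inner{y_k,h_k}z_{k+1}\big)=c_kz_k-c_{k+1}z_{k+1}.
\]
These terms add up to $g(\mu)$. Therefore,
\begin{equation}\label{eq:Lu}
 L^*u(\mu)=(1-4\theta)^2(c_1h_1+\dots+c_Kh_K).
\end{equation}
If $j_k\le i$, then $h_1,\dots,h_k\in Z_t$, and $c_{k'}=0$ for $k'>k$ by \eqref{eq:hy}. Now (P3) follows from $L^*Z_t=Z_t$.

For the last claim, choose each $\xi_k$ within distance $\frac12$ of a unit vector in $R_{k,J}$. Then $\norm{w_k^j}\le\frac12$ and $\norm{\xi_k^j}^2\ge\frac34$ for all $j$. Hence $j_k=\infty$ for all $k$, and $c_K\ge\frac\eta2(3\theta/4)^{K-1}$ by \eqref{eq:hy}. Using \eqref{eq:Lu}, (P2) and $Z_{KJ}^\perp=R_{K,J}$, we obtain
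\[
 \dist(u(\mu),Z_{KJ})\ge\frac{\dist(L^*u(\mu),Z_{KJ})}{\norm{L}}\ge\frac{(1-4\theta)^2}{1+4\theta}\,c_K\norm{\xi_K^J}\ge\frac\eta8\Big(\frac{3\theta}4\Big)^{K-1},
\]
which exceeds $\eta(\theta/2)^K$.
\end{proof}

\begin{theorem}\label{th:product}
Let $\kappa>1$, with $\theta$ and $p$ as above, and let $K,J,D,b\in\N$ and $\eta\in(0,1]$. For every snapshot algorithm with batch size $b$, there is a problem satisfying \eqref{eq:problem}, with finite $\cP$, $\dim X=KDp^J$ and $\norm{g(\mu)}\le\eta$, on which the error after $KJ$ iterations exceeds $\eta(\theta/2)^K$ with probability at least $1-bKJe^{-D}$.
\end{theorem}
\begin{proof}
In view of Lemmas~\ref{la:hide} and~\ref{la:construction}, it suffices to verify (H2) with $\zeta=e^{-D}$. By \cite[Lemma~2.2]{DG}, a fixed vector $x\in\R^{pd}$ and a uniformly random subspace $R$ of dimension $d$ satisfy
\[
 \mathbb P\big(\norm{P_Rx}^2>\tfrac5p\norm x^2\big)\le\exp\big(\tfrac d2(1-5+\ln5)\big)\le e^{-d}.
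\]
We apply this, conditionally on $\cG_{t-1}$, to $x=\xi_k^{i-1}\in R_{k,i-1}$ and $R=R_{k,i}$. With probability at least $1-e^{-D}$,
\[
 \norm{\xi_k^i}^2\le\tfrac{\theta^2}2\norm{\xi_k^{i-1}}^2=\tfrac{\theta^2}2\big(\norm{\xi_k^i}^2+\norm{w_k^i}^2\big).
\]
Then $\norm{\xi_k^i}\le\theta\norm{w_k^i}$, so $j_k\le i$, and $u(\mu)\in Z_t$ by (P3).
\end{proof}

\subsection{Influence of the condition number}
Our second lower bound holds for arbitrarily large batches. It uses a family of linear systems that agree on longer and longer initial segments. We denote the unit vectors of $\R^{T+1}$ by $e_0,\dots,e_T$. By $x_{<k}$ and $x_{>k}$ we mean the vector $x$ with all other entries set to zero.

\begin{lemma}\label{la:chain}
For every $\kappa>1$, there are $c>0$ and $q\in(0,1)$ with the following property. For each $T\in\N$, there are $\hat g\in\R^{T+1}$ with $\norm{\hat g}\le1$ and lower triangular matrices $L_0,\dots,L_T$ such that
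\begin{compactenum}[(i)]
\item the singular values of $L_k$ lie in $[1,\sqrt\kappa]$;
\item $L_ke_j=L_Te_j$ for $j<k$;
\item $L_k^{-1}\hat g\in\spann\{e_0,\dots,e_k\}$;
\item the last entry of $(L_TL_T^*)^{-1}\hat g$ is at least $cq^T$.
\end{compactenum}
For $\kappa\ge6400$, one can take $c=1/(4\sqrt\kappa)$ and $q=1-(1600/\kappa)^2$.
\end{lemma}
\begin{proof}
\emph{Case 1:} $\kappa<6400$. Choose $q\le1/4$ with $\big(\frac{1+2q}{1-2q}\big)^2\le\kappa$, and set
\[
 \hat g:=\frac12\sum_jq^je_j,\qquad L_k:=\frac1{1-2q}\Big(I+\sum_{j>k}q^{j-k}e_j\otimes e_k\Big).
\]
The sum in $L_k$ has norm at most $2q$, and $L_k^{-1}\hat g=(1-2q)\hat g_{<k+1}$. Thus (i)--(iv) hold with $c=1/8$.

\emph{Case 2:} $\kappa\ge6400$. Let $s:=\sqrt\kappa/40\ge2$ and $q:=1-s^{-4}$. Let $S$ be the lower shift matrix, and set $G_a:=(I-(1-s^{-a})S)^{-1}$ for $a>0$. These matrices commute. By the Neumann series, $\norm{G_a}\le s^a$, and the rows and columns of $G_a$ have norm at most $s^{a/2}$. Moreover, $G_aG_{a'}^{-1}=I+(s^{-a'}-s^{-a})SG_a$. For $M:=sG_1G_2^{-1}$ and $v_k:=MG_4e_k$, this gives
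\begin{gather*}
 M=s\big(I-(s^{-1}-s^{-2})SG_1\big),\qquad sM^{-1}=I+(s^{-1}-s^{-2})SG_2,\\
 v_k=sG_1e_k+s(s^{-2}-s^{-4})G_1SG_4e_k .
\end{gather*}
We read off that $\norm M\le2s$, $\norm{M^{-1}}\le1$, $\norm{v_k}\le2s^2$, and that the rows of $sM^{-1}$ have norm at most $2$. The diagonal entries of $M$ equal $s$. The first nonzero entry of $v_k$ has index $k$ and also equals $s$.

Let $M_k$ have the columns $Me_j$ for $j<k$, the column $v_k/s$ for $j=k$, and the columns $se_j$ for $j>k$. Then $\norm{M_k}\le5s$. To bound the inverse, let $M_kx=y$ with $\norm y=1$, and put $x':=M^{-1}y$. The rows $0,\dots,k$ of the two systems show that $x_{<k}=x'_{<k}$ and $x_k=sx'_k$. Hence $\norm{x_{<k}}\le1$ and $|x_k|\le2$. The remaining rows give
\[
 s\norm{x_{>k}}\le\norm y+\norm{Mx_{<k}}+|x_k|\,\norm{v_k}/s\le7s ,
\]
so that $\norm x\le\sqrt{54}<8$. Consequently, $L_k:=8M_k$ satisfies (i) and (ii).

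Set $\hat g:=v_0/(2s^2)$ and $h:=G_4e_0=\sum_jq^je_j$. From $h=h_{<k}+q^kG_4e_k$, we obtain
\[
 v_0=Mh=Mh_{<k}+q^kv_k=M_k(h_{<k}+sq^ke_k),
\]
which proves (iii). For $k=T$, it shows that the last entry of $L_T^{-1}\hat g$ is $q^T/(16s)$. The last diagonal entry of $L_T$ is $8$, so the entry in (iv) equals $q^T/(128s)\ge q^T/(4\sqrt\kappa)$.
\end{proof}

\begin{theorem}\label{th:kappa}
Let $\kappa>1$, with $c$ and $q$ as in Lemma~\ref{la:chain}, and let $T,b\in\N$ and $\eta\in(0,1]$. For every snapshot algorithm with batch size $b$, there is a problem satisfying \eqref{eq:problem}, with finite $\cP$, $\dim\spann\cF\le T+1$ and $\norm{g(\mu)}\le\eta$, on which the error after $T$ iterations is at least $\eta cq^T$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Let $\cP$ be the set of words of length $T$ over an alphabet of $2bT$ letters, and write $\mu|j$ for the prefix of length $j$. Let $X$ have an orthonormal basis $(\mathbf e_\nu)$ indexed by the words of length $0,\dots,T$. Define isometries $\iota_\mu:\R^{T+1}\to X$ by $\iota_\mu e_j:=\mathbf e_{\mu|j}$, and set $g(\mu):=\eta\,\iota_\mu\hat g$. Draw $\pi\in\cP$ uniformly, and let $k=k(\mu)$ be the length of the longest common prefix of $\mu$ and $\pi$. Put
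\[
 A(\mu):=\iota_\mu L_kL_k^*\iota_\mu^*+(I-\iota_\mu\iota_\mu^*),\qquad Z_t:=\spann\{\mathbf e_{\pi|j}:j<t\},
\]
and let $\cG_t$ be generated by $\pi|t$. Lemma~\ref{la:chain}(i) gives \eqref{eq:problem}. By (iii), and since $L_k^*$ is upper triangular, $u(\mu)\in Z_{k(\mu)+1}$. This yields $\dim\spann\cF\le T+1$. It also yields (H2) with $\zeta=1/(2bT)$, because $k(\mu)\ge t$ requires the $t$-th letters of $\mu$ and $\pi$ to agree.

To verify (H1), note that $\pi|t$ determines whether $k(\mu)<t$, and in that case it determines $A(\mu)$. If $k(\mu)\ge t$ and $j<t$, then $L_kL_k^*e_j$ involves only the columns $0,\dots,j$ of $L_k$. By (ii), we then have $A(\mu)\mathbf e_{\pi|j}=\iota_\mu L_TL_T^*e_j$, regardless of the later letters of $\pi$. Finally, $\dist(u(\pi),Z_T)\ge\eta cq^T$ by (iv), and Lemma~\ref{la:hide} completes the proof.
\end{proof}

\begin{remark}
For $\kappa\ge6400$ and $\eps\le1/\kappa$, we have $4\sqrt\kappa\le\eps^{-3/4}$. Theorem~\ref{th:kappa} with $\eta=1$ then shows that, for any batch size, the worst case requires an absolute constant times $\kappa^2\ln(1/\eps)$ iterations. This is the order of the number of stages in Lemma~\ref{la:props}(iv). In particular, the $\sqrt\kappa$ behavior of conjugate gradients has no counterpart for snapshot algorithms.\hfill$\diamond$
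\end{remark}

\subsection{The optimal batch size}
Fix $\kappa>1$ and one of the scales \eqref{eq:scales}. Consider the class of all problems with \eqref{eq:problem} and $d_n\le\delta_n$ for $n\in\N_0$. Let $\ell^*(b,\eps)$ be the least $\ell$ for which some snapshot algorithm with batch size $b$ has, on every problem of the class, error at most $\eps$ after $\ell$ iterations with probability at least $2/3$.

\begin{theorem}\label{th:sharp}
Let $\kappa>1$. There are $\beta,\eps_0>0$, depending only on $\kappa$, $\alpha$ and $c_0$, such that the following holds for $\eps\le\eps_0$.
\begin{enumerate}[(i)]
\item If $\delta_n=(n+1)^{-\alpha}$ with $\alpha>0$, or $\delta_n=e^{-c_0n^\alpha}$ with $0<\alpha<1$, then
\[
 \ell^*(b,\eps)\asymp\frac{n_\eps}b+\ln n_\eps\,\ln\frac1\eps\qquad\text{for }1\le b\le\exp(n_\eps^\beta).
\]
\item If $\delta_n=e^{-c_0n^\alpha}$ with $\alpha\ge1$, then $\ell^*(b,\eps)\asymp n_\eps$ for all $b\ge1$.
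\end{enumerate}
In both cases, the deterministic Algorithm~\ref{alg:entropy} with batch size $\min\{b,n_\eps\}$ attains this order, with a reduced space of dimension $\lesssim n_\eps$.
\end{theorem}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:rates}. For the lower bounds, observe that a problem with $\norm{g(\mu)}\le\eta$ and $\dim\spann\cF\le n_\eta$ belongs to the class. Indeed, $d_n\le\eta<\delta_n$ for $n<n_\eta$, and $d_n=0$ otherwise.

\textbf{(i)} Take $A(\mu)=I$ and $g(\mu)=2\eps e_\mu$ for $\mu=1,\dots,n_{2\eps}$, with orthonormal $e_\mu$. All snapshots have to be computed, so $\ell^*\ge n_{2\eps}/b\gtrsim n_\eps/b$.

Next, let $\eta:=\sqrt\eps$, and let $K$ be the largest integer with $(\theta/2)^K\ge\sqrt\eps$. Then $K\asymp\ln(1/\eps)$. On the algebraic scale, $n_\eta\asymp n_\eps^{1/2}$ and $K\asymp\ln n_\eps$, and we take $\beta:=1/5$. On the exponential scale, $n_\eta\asymp n_\eps$ and $K\asymp n_\eps^\alpha$, and we take $\beta:=(1-\alpha)/3$. Set $D:=\lceil2n_\eps^\beta\rceil$ and $J:=\lfloor\beta\log_pn_\eps\rfloor$. For small $\eps$, we have $K,J\ge1$ and
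\[
 KDp^J\le3Kn_\eps^{2\beta}\le n_\eta,\qquad bKJe^{-D}\le n_\eps\exp(-n_\eps^\beta)\le\tfrac12 .
\]
Theorem~\ref{th:product} provides a problem of the class on which the error after $KJ$ iterations exceeds $\eps$ with probability at least $1/2$. Hence $\ell^*>KJ\gtrsim\ln n_\eps\ln(1/\eps)$.

\textbf{(ii)} Let again $\eta:=\sqrt\eps$, and let $T$ be the largest integer with $T+1\le n_\eta$ and $cq^T>\sqrt\eps$. Theorem~\ref{th:kappa} gives $\ell^*>T\gtrsim\min\{n_\eps,\ln(1/\eps)\}$. Since $\alpha\ge1$, we have $\ln(1/\eps)\gtrsim n_\eps$.
\end{proof}

\subsection{Discussion}
Table~\ref{tab} summarizes Theorem~\ref{th:sharp}. Up to the critical batch size, the worst-case number of iterations is inversely proportional to $b$, and the total number of snapshots keeps the order of the serial method. Larger batches gain at most a constant factor as long as $b\le\exp(n_\eps^\beta)$. The more slowly the widths decay, the more processors can be used. This agrees with the observation in \cite{RUV} that harder problems profit more from batches.

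\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
bound $\delta_n$ on the widths & optimal iteration count & critical batch size\\
\midrule
$(n+1)^{-\alpha}$ & $n_\eps/b+\ln^2n_\eps$ & $n_\eps/\ln^2n_\eps$\\
$\exp(-c_0n^\alpha)$, $\alpha<1$ & $n_\eps/b+n_\eps^\alpha\ln n_\eps$ & $n_\eps^{1-\alpha}/\ln n_\eps$\\
$\exp(-c_0n^\alpha)$, $\alpha\ge1$ & $n_\eps$ & $1$\\
\bottomrule
\end{tabular}
\medskip
\caption{Worst-case orders for snapshot algorithms, for fixed $\kappa>1$ and $b$ in the range of Theorem~\ref{th:sharp}.}\label{tab}
\end{table}

Some limitations should be kept in mind. We count parallel snapshot computations. Selecting a batch takes $b$ consecutive searches over the active set, each at the reduced cost described in Remark~\ref{rem:cost}. The constants in \eqref{eq:upper} are far too large to predict running times at batch sizes such as $b=30$, and we have not tested the method numerically. The second term of \eqref{eq:upper} contains $\kappa^3$, while our lower bound gives $\kappa^2$. Finally, the hard problems of this section are abstract and have many affine terms. They limit guarantees that are uniform over the class. They do not exclude better results for one particular equation, or for methods that use basis functions outside the span of the snapshots.

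\appendix
\section{Non-symmetric and nonlinear problems}\label{Sec:App}

The upper bound uses the problem only through Lemma~\ref{la:galerkin}, the normalization and continuity in $\mu$. Let $\cJ_\mu:X\to\R$ be differentiable functionals such that $(\mu,v)\mapsto\nabla\cJ_\mu(v)$ is continuous, $\norm{\nabla\cJ_\mu(0)}\le1$ and
\begin{equation}\label{eq:convex}
 \tfrac12\norm w^2\le\cJ_\mu(v+w)-\cJ_\mu(v)-\inner{\nabla\cJ_\mu(v),w}\le\tfrac\kappa2\norm w^2\qquad(v,w\in X).
\end{equation}
Let $u_V(\mu)$ minimize $\cJ_\mu$ over $V$, and set
\[
 u:=u_X,\qquad r_V:=-\nabla\cJ_\mu(u_V),\qquad E_V:=2\big(\cJ_\mu(u_V)-\cJ_\mu(u)\big).
\]

\begin{corollary}
Theorem~\ref{th:upper} and Corollary~\ref{cor:rates} hold in this setting.
\end{corollary}
\begin{proof}
Inequality \eqref{eq:convex} with $v=u$ gives Lemma~\ref{la:galerkin}(i). With $v=u_V$, it gives
\[
 \max_{w\in V'}\big(2\inner{r_V,w}-\kappa\norm w^2\big)\le E_V-E_{V'}\le\max_{w\in V'}\big(2\inner{r_V,w}-\norm w^2\big),
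\]
which is Lemma~\ref{la:galerkin}(ii). By \eqref{eq:convex}, the gradients are strongly monotone with constant $1$. Hence $\norm{u_V(\mu)-u_V(\nu)}\le\norm{\nabla\cJ_\nu(u_V(\mu))-\nabla\cJ_\mu(u_V(\mu))}$, which yields the continuity in the parameter. The remaining proofs are unchanged.
\end{proof}

This covers linear inf-sup stable problems $B(\mu)u=f(\mu)$ between Hilbert spaces with continuous data, scaled so that $\norm v\le\norm{B(\mu)v}\le\sqrt\kappa\norm v$ and $\norm{B(\mu)^*f(\mu)}\le1$. One takes $\cJ_\mu(v):=\frac12\norm{B(\mu)v-f(\mu)}^2$. Then $u_V$ is the minimal residual approximation and $r_V=B^*(f-Bu_V)$, so the selection additionally requires applications of the adjoint.

\end{document}
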